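\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\by}{\mathbf y}
\newcommand{\bM}{\mathbf M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Asynchronous states without frequency locking in networks of pulse-coupled neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A periodically driven integrate-and-fire neuron locks to its drive on whole intervals of frequencies. Simulations of globally coupled networks show no such locking when the neurons fire asynchronously in an oscillating mean field. We explain this for identical neurons coupled by $\alpha$-pulses, with an analytic velocity field that takes different values at reset and at threshold. In the thermodynamic limit and at any nonzero coupling, we prove that periodic states with a smooth positive firing rate are locally the solutions of finitely many equations, whatever their amplitude and rotation number. Along a branch without degenerate points, the rotation number has no plateau unless it is constant on the entire branch. For leaky integrate-and-fire neurons with input current $a\ge1.01$ and weak excitatory coupling, we construct the partially synchronous state and show that its branch has no plateau. For a weakly forced, linearly stable splay state, we prove that the asynchronous response has no Arnold tongues. With $N$ neurons it becomes an attracting invariant curve, whose locking intervals shrink faster than any power of $N$. For almost every forcing frequency we also determine the Lyapunov spectrum on this curve, whose short-wavelength part scales as $1/N^2$.
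\end{abstract}

\maketitle

\section{Introduction}

Frequency locking is one of the most common effects of a periodic drive on an oscillator. The spike times of a driven integrate-and-fire neuron obey a circle map, whose rotation number typically sticks to rational values on intervals of parameters, the Arnold tongues~\cite{arnold,keener}. Quasi-periodic motion survives on a Cantor set, and its construction requires arithmetic conditions on the frequencies.

In a large globally coupled network with a periodic mean field, every neuron is such a driven oscillator, so the same picture should be expected. It is not what is observed. Van Vreeswijk~\cite{vv} found that the splay state of excitatory leaky integrate-and-fire (LIF) neurons gives way to \emph{partial synchronization}, where the field is periodic and the neurons are quasi-periodic. Mohanty and Politi~\cite{mp} noticed that this regime does not lock even at rational frequency ratios, and left the fact unexplained. Olmi, Politi and Torcini~\cite{opt} met the same phenomenon when forcing a splay state periodically. They also found numerically that the Lyapunov spectrum of the forced network retains the $1/N^2$ scaling which they had derived for the Floquet spectrum of the splay state~\cite{opt12}.

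The absence of locking is understood in models with a special structure. If the coupling depends only on phase differences, partial synchrony is stationary in a rotating frame~\cite{cpr}. Quadratic integrate-and-fire neurons move by M\"obius maps and admit an exact low-dimensional description~\cite{pm}. Neither property holds for LIF neurons at finite coupling. Periodic mean fields have been constructed rigorously for stochastic neurons~\cite{ctv}. Without noise, however, the eigenvalues of the splay state accumulate on the imaginary axis~\cite{av}, and we know of no earlier proof that van Vreeswijk's state exists in the thermodynamic limit.

Here we show that these weakly damped modes are the cause of the phenomenon. For $\alpha$-pulses and a discontinuous velocity field, the $k$th mode of the splay state grows or decays at a rate of order $1/k^2$~\cite{av,opt}. We prove that a term of the same order, with a definite sign, is present around \emph{every} periodic asynchronous state, however large its oscillations. This term bounds the small divisors from below, also at exact resonance. The network can then adjust its firing rate so as to cancel all the resonant terms that would produce locking.

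In Sec.~\ref{s:model} we introduce the model and linearize the equation for the spike times. In Sec.~\ref{s:inf} we reduce the infinite network to finitely many equations, and prove that on a nondegenerate branch the rotation number is either constant or free of plateaus. Section~\ref{s:ps} is devoted to partial synchronization and Sec.~\ref{s:force} to weak periodic forcing. In Sec.~\ref{s:fin} we obtain the attractor and the Lyapunov spectrum of a weakly forced finite network. Open problems are listed in Sec.~\ref{s:sum}. The appendices contain the calculations for LIF neurons and a lemma on linear recurrences.

\section{The Model}\label{s:model}

As in Ref.~\cite{opt}, the membrane potentials obey
\begin{equation}\label{model}
\dot X^j=F(X^j)+gE(t)+I(\omega t),\qquad
E(t)=\frac1N\sum_{t_n<t}h(t-t_n),\qquad h(t)=\alpha^2te^{-\alpha t},
\end{equation}
for $j=1,\dots,N$. A neuron that reaches $1$ emits a spike and is reset to $0$, and the $t_n$ are the spike times of the whole network. The velocity field $F$ is real analytic on $[0,1]$. The forcing $I$ is real analytic and $2\pi$-periodic; the network is \emph{autonomous} if $I=0$. Throughout the paper we assume that
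\begin{equation}\label{J}
J:=g\alpha^2\,[F(0)-F(1)]\ne0 .
\end{equation}
This includes LIF neurons, $F(X)=a-X$, at any $g\neq0$.

\subsection{Asynchronous states}

For $N=\infty$ the field is $E=h*r$, where $r$ is the firing rate. Let
\[
v_0(t)=F(0)+gE(t)+I(\omega t),\qquad v_1(t)=F(1)+gE(t)+I(\omega t)
\]
be the velocities at reset and at threshold. An \emph{asynchronous state} is a smooth, strictly positive, $2\pi/\omega$-periodic rate $r$ such that $v_0,v_1>0$ and a neuron reset at any time $t$ fires next at the time $\Phi(t)$ given by
\begin{equation}\label{self}
\int_t^{\Phi(t)}r=1 .
\end{equation}
Equation~\eqref{self} says that every other neuron fires once in the meantime~\cite{mp}. In the autonomous case $\omega$ is unknown. A constant $r$ is then a \emph{splay state}, and a nonconstant one is \emph{partially synchronous}.

The mean interspike interval of a neuron is $T=1/\langle r\rangle$, where brackets denote the time average. We call $\nu=\omega T$ the \emph{rotation number}, so that resonances correspond to $\nu\in2\pi\mathbb Q$. A \emph{plateau} is an interval of a branch of states on which $\nu$ is constant.

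\subsection{Equation for the spike times}

The inverse of the spike count $x=\int^t r$ has the form $t=\phi(\nu x)/\omega$, where $\phi(\psi)=\psi+u(\psi)$ and $u$ is $2\pi$-periodic. The origin of $x$ is fixed by $\int u=0$. By Eq.~\eqref{self}, $\phi$ conjugates the firing map to the rotation by $\nu$.

For a given $\psi$, put $t(y)=\phi(\psi+\nu y)/\omega$ and solve, for $0\le y\le1$,
\begin{equation}\label{ode}
X'(y)=t'(y)v(y),\quad X(0)=0,\qquad
v(y)=F(X(y))+g\int_{z<y}h\big(t(y)-t(z)\big)\mu(dz)+I(\omega t(y)),
\end{equation}
where $\mu$ is the Lebesgue measure. Set $\cA(\psi)=X(1)-1$. Since $v_0,v_1>0$ forbids downward crossings of $0$ and $1$, the asynchronous states are exactly the solutions of $\cA=0$ with $\phi',v_0,v_1>0$. If $\mu$ is replaced by the measure $\mu_N$ with mass $1/N$ at each point of $\mathbb Z/N$, we obtain a functional $\cA_N$. Its zeros give trajectories $t_n=\phi(\psi+\nu n/N)/\omega$ of the finite network.

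We write $\|\cdot\|_s$ for the Sobolev norms on the circle. A map is \emph{tame} if, locally, the $s$-norm of its value is at most $C_s(1+\|u\|_{s+s_0})$ for all $s$, with $s_0$ fixed. It is \emph{smooth tame} if all its derivatives are tame~\cite{ham}. In Eq.~\eqref{ode}, $u$ enters only through translates of $u$ and $u'$, and the domain of integration depends neither on $u$ nor on the parameters. Each derivative of $X$ therefore solves a linear equation whose source is a sum of products of lower derivatives and of derivatives of $u$. The Gronwall and interpolation inequalities show that $\cA$ and $\cA_N$ are smooth tame, uniformly in $N$. The integrands have bounded variation in $z$, so that
\begin{equation}\label{riemann}
\cA_N-\cA=O(1/N)\quad\text{together with all derivatives}.
\end{equation}
For real $\nu$, the same formulas define $\cA$ when $u$ and the other parameters are slightly complex, and its differential in these variables is complex linear.

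\subsection{Linearization}

Define $Z(y)=\exp\int_y^1F'(X)\,t'$, $b(\psi)=v(1)t'(1)$ and
\begin{equation}\label{K}
K(\psi,z)=\frac{g\,t'(z)}{b}\int_{\max(z,0)}^1Z(y)\,h'\big(t(y)-t(z)\big)\,t'(y)\,dy\qquad(z\le1),
\end{equation}
with $K=0$ for $z>1$. Let $\hat K(\psi,\zeta)=\int K(\psi,z)e^{\zeta z}dz$. We work near a reference state and set $\lambda_0=\alpha T/4$ there. As is customary in KAM theory~\cite{lm}, we measure perturbations in units of $\phi'$.

\begin{lemma}\label{l:lin}
For $N\le\infty$ and $\delta u=\nu\phi'w$, the variation of $\cA$ (or $\cA_N$) is
\begin{equation}\label{lin}
\delta\cA=b\,\cL w+\nu\cA'w,\qquad
\cL w=w(\psi+\nu)-w(\psi)-\int K(\psi,z)\,[w(\psi+\nu z)-w(\psi)]\,\mu(dz).
\end{equation}
The same formula holds with $\cA-\theta\circ\phi$ in place of $\cA$, for any fixed function $\theta$. Moreover $\hat K(\psi,0)=0$, and there are smooth functions $\kappa_0,\kappa_1$ of $\psi$ such that
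\begin{equation}\label{Khat}
\hat K(\psi,\zeta)=\frac{\kappa_0+\kappa_1e^\zeta}{\zeta^2}+O\big(|e^\zeta|\,|\zeta|^{-3}\big)
\qquad(\re\zeta\ge-2\lambda_0,\ |\zeta|\ge1).
\end{equation}
This holds with all $\psi$-derivatives, with tame bounds that are uniform in $N$. At an asynchronous state,
\begin{equation}\label{kappa}
\kappa(\psi):=\kappa_0(\psi)+\kappa_1(\psi-\nu)=\frac{J}{r\,v_0v_1}\bigg|_{t=\phi(\psi)/\omega}.
\end{equation}
\end{lemma}

\begin{proof}
For any displacement $\delta t(y)$, the function $\eta=\delta X-v\,\delta t$ satisfies
\[
\eta'=t'\Big[F'(X)\eta-g\int_{z<y}h'\big(t(y)-t(z)\big)\delta t(z)\mu(dz)\Big],\qquad \eta(0)=-v(0)\delta t(0).
\]
Here $\delta t(y)=t'(y)w(\psi+\nu y)$, whence
\begin{equation}\label{raw}
\delta\cA=b\,w(\psi+\nu)-Z(0)v(0)t'(0)\,w(\psi)-b\int K\,w(\psi+\nu z)\,\mu(dz).
\end{equation}
The choice $w=1$ is a translation of $\psi$ and gives $\delta\cA=\nu\cA'$. Multiplying this identity by $w(\psi)$ and subtracting it from Eq.~\eqref{raw} yields Eq.~\eqref{lin}. The variation of $\theta\circ\phi$ is $\nu(\theta\circ\phi)'w$, which proves the second statement.

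Next, $\int_{-\infty}^yh'(t(y)-t(z))t'(z)dz=h(\infty)-h(0)=0$, so that $\hat K(\psi,0)=0$. The kernel is continuous in $z$. On $(-\infty,0)$ and on $(0,1)$ it has three derivatives bounded by $Ce^{-3\lambda_0|z|}$. These involve $Z''$ at most, hence only $X$ and $X'$, and are bounded uniformly in $N$. Since $h'(0)=\alpha^2$, the jumps of $\partial_zK$ at $z=0$ and $z=1$ are
\[
\kappa_0=-g\alpha^2Z(0)\,t'(0)^2/b,\qquad \kappa_1=g\alpha^2\,t'(1)^2/b .
\]
Three integrations by parts give Eq.~\eqref{Khat}.

At an asynchronous state, Eq.~\eqref{raw} with $w=1$ gives $b=Z(0)v(0)t'(0)$, and $t'=1/r$. Thus $\kappa_0(\psi)=-g\alpha^2/(rv_0)$ and $\kappa_1(\psi-\nu)=g\alpha^2/(rv_1)$, both evaluated at the time $\phi(\psi)/\omega$. Finally $v_0-v_1=F(0)-F(1)$.
\end{proof}

Equation~\eqref{kappa} is the key identity. The field and the forcing cancel in $v_0-v_1$, so $\kappa$ cannot vanish, however strongly they oscillate.

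At a splay state $u=0$, and $\cL e^{ij\psi}=d(ij\nu)e^{ij\psi}$ with $d=e^\zeta-1-\hat K$. Using $Z(y)=v(1)/v(y)$ we find
\begin{equation}\label{d}
d(\zeta)=e^\zeta-1-\frac{g\zeta}{(1+\zeta/\alpha T)^2}\int_0^1\frac{e^{\zeta y}\,dy}{g+TF(X(y))}.
\end{equation}
This is the characteristic function of Abbott and van Vreeswijk~\cite{av}; the eigenvalues are $\zeta/T$. We call the splay state \emph{linearly stable} if $J>0$, the zero $\zeta=0$ is simple, and $d$ has no other zero with $\re\zeta\ge0$. Appendix~\ref{a:lif} recalls why this holds for LIF neurons with weak excitatory coupling and broad pulses.

\section{Theory ($N=\infty$)}\label{s:inf}

Fix an asynchronous state $(u_0,\nu_0)$ of any amplitude, and let $F,I,g,\alpha$ depend analytically on finitely many parameters $p$. In the first two subsections $u,\omega,p$ range over small complex neighbourhoods of their reference values, and $\nu$ over a small real one.

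\subsection{Short wavelengths}

Let $\Pi$ be the projection onto the harmonics $|j|\le M$, and $\Pi^\perp=1-\Pi$.

\begin{lemma}\label{l:sw}
If $M$ is large, $\Pi^\perp\cL\Pi^\perp$ is invertible on the smooth functions with $\Pi w=0$. Its inverses $W$ form a smooth tame family, and $\|Wf\|_{-1}\le C\|f\|_1$.
\end{lemma}

\begin{proof}
Let $Sw=w(\cdot+\nu)$ and $\cL=S-1+\mathcal K$. By Lemma~\ref{l:lin}, for $\Pi w=0$,
\[
\mathcal Kw=\nu^{-2}(\kappa_0+\kappa_1S)|\partial|^{-2}w+\mathcal K_3w .
\]
The operator $\mathcal K_3$ multiplies $e^{ij\psi}$ by a function of $\psi$ whose derivatives are all $O(|j|^{-3})$. Expanding that function in a Fourier series shows that $\mathcal K_3$ is bounded from $H^{-2}$ to $H^1$.

Suppose that $J>0$. By Eq.~\eqref{kappa}, $\re\kappa\ge c>0$ in our neighbourhood. With $f=|\partial|^{-2}w$, an integration by parts gives
\[
\re(\kappa f,w)=\re(\kappa f',f')+\re(\kappa'f,f')\ge c\|w\|_{-1}^2-C\|w\|_{-2}\|w\|_{-1},
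\]
where $(\cdot,\cdot)$ is the $L^2$ product. Since $S$ is unitary,
\begin{align*}
\re\big((S-1)w,Sw\big)&=\tfrac12\|(S-1)w\|_0^2,\\
\big((\kappa_0+\kappa_1S)f,Sw\big)&=(\kappa f,w)+\big(\kappa_0f,(S-1)w\big).
\end{align*}
Therefore
\[
\re(\cL w,Sw)\ge\tfrac12\|(S-1)w\|_0^2+c\|w\|_{-1}^2-C\|w\|_{-2}\big(\|w\|_{-1}+\|(S-1)w\|_0\big).
\]
For $J<0$ the same bound holds for $-\re(\cL w,w)$. As $\|w\|_{-2}\le\|w\|_{-1}/M$, the last term can be absorbed when $M$ is large. We obtain
\begin{equation}\label{coer}
\|w\|_{-1}\le C\|\Pi^\perp\cL w\|_1 ,
\end{equation}
with no condition on $\nu$.

Now apply Eq.~\eqref{coer} to $\partial^sw$. The shift commutes with $\partial$. By Eq.~\eqref{Khat}, the operator with kernel $\partial_\psi^lK$ maps $H^{-1}$ to $H^1$ with norm at most $C_l(1+\|u\|_{l+s_0})$. Hence $\Pi^\perp\cL w=f$ implies
\[
\|w\|_{s-1}\le C_s\Big[\|f\|_{s+1}+\sum_{l=1}^s(1+\|u\|_{l+s_0})\|w\|_{s-l-1}\Big].
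\]
Induction and interpolation give $\|w\|_{s-1}\le C_s(\|f\|_{s+1}+\|u\|_{s+s_0}\|f\|_1)$. The same bounds hold for every truncation to finitely many harmonics. The truncated equations are thus solvable, and a subsequence of their solutions converges to a smooth solution. The resolvent identity shows that $W$ is continuous in $u$ and in the parameters. Finally, a continuous tame family of inverses of a smooth tame family is smooth tame (Ref.~\cite{ham}, Theorem II.3.1.1).
\end{proof}

\subsection{Reduction to the long wavelengths}

We use the Nash--Moser theorem with quadratic error (Ref.~\cite{ham}, Theorem III.3.3.1). Let $\cF(z,f)$ be a smooth tame map of tame Fr\'echet spaces which vanishes at $(z_0,f_0)$. Suppose that near this point $D_f\cF\,\mathcal We=e+\mathcal Q(\cF,e)$ for all $e$, where $\mathcal W$ is a smooth tame family of linear maps and $\mathcal Q$ one of bilinear maps. Then $\cF=0$ has a smooth solution $f(z)$ through $(z_0,f_0)$.

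\begin{proposition}\label{p:red}
Near any asynchronous state there are smooth functions $u(q,\omega,p,\nu)$ and $\theta(q,\omega,p,\nu)$, with $q,\theta\in\mathbb R^{2M+1}$, such that the nearby solutions of $\cA=0$ are exactly the $u(q,\omega,p,\nu)$ with $\theta=0$. The solutions of the linearized equations correspond to each other in the same way. For each fixed $\nu$, the functions $u$ and $\theta$ are analytic in $(q,\omega,p)$.
\end{proposition}

\begin{proof}
Let $\theta$ range over a $(2M+1)$-dimensional space $\Theta$ of trigonometric polynomials, to be chosen below, and put
\[
\cF(u,\theta)=(\cF_1,\cF_2)=\big(\cA-\theta\circ\phi,\ \Pi[(u-u_0)/\phi_0']-q\big).
\]
The counterterm is a function of the forcing phase $\phi$, rather than of $\psi$, so that Eq.~\eqref{lin} still applies:
\[
D\cF(\nu\phi'w,\delta\theta)=\mathcal B(w,\delta\theta)+(\nu\cF_1'w,0),\qquad
\mathcal B(w,\delta\theta)=\big(b\cL w-\delta\theta\circ\phi,\ \nu\Pi[\phi'w/\phi_0']\big).
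\]

To invert $\mathcal B$, divide its first component by $b$ and eliminate $\Pi^\perp w$ with Lemma~\ref{l:sw}. A finite square system for $(\Pi w,\delta\theta)$ remains. At the reference state it is triangular. The second component determines $\Pi w$, and $\delta\theta$ enters the first one through $\ell(\delta\theta\circ\phi_0/b)$, where $\ell(f)=\Pi(f-\cL W\Pi^\perp f)$. The map $\ell$ is continuous and is the identity on the range of $\Pi$. Since real trigonometric polynomials are dense, we can choose $\Theta$, with a real basis, so that $\delta\theta\mapsto\ell(\delta\theta\circ\phi_0/b)$ is bijective. The finite system is then invertible nearby, and $\mathcal B^{-1}$ is smooth tame. The term $\nu\cF_1'w$ is a quadratic error. The Nash--Moser theorem thus provides a smooth solution $(u,\theta)$ of $\cF=0$.

At a zero of $\cF$ the error vanishes and $D\cF$ is invertible. If $\delta$ is the difference of two nearby zeros with the same parameters, Taylor's formula gives
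\[
\|\delta\|_{-1}\le C\|D\cF\,\delta\|_1\le C\|\delta\|_3^2\le C\|\delta\|_{-1}\|\delta\|_7 ,
\]
so $\delta=0$. The solution is therefore locally unique, and real for real parameters. This proves the first statement, and the injectivity of $D\cF$ proves the second. Applying a Cauchy--Riemann operator in $q$, $\omega$ or $p$ to $\cF=0$ produces an element of $\ker D\cF=0$. The solution is thus holomorphic in these variables.
\end{proof}

\subsection{Absence of plateaus}

Let $p$ now be one real parameter. In the forced case $\omega$ is a given analytic function of $p$, and the equations are $\cA=0$ and $\int u=0$. In the autonomous case we consider partially synchronous states of minimal period $2\pi/\omega$, up to time translation. Then $\omega$ is a further unknown, and near $u_0$ we add the equation $\int uu_0'=0$.

We call a state \emph{regular} if these equations, linearized in all the unknowns and in $p$, have a one-dimensional space of smooth solutions. This is the usual condition of continuation theory; it admits turning points and excludes branch points. For uncoupled neurons it would fail at every resonance, where $\cL=S-1$ has an infinite-dimensional kernel.

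\begin{theorem}\label{t:main}
Assume $J\ne0$. The regular states are an open subset of the asynchronous states and form smooth curves without endpoints, whatever their amplitude and rotation number. On each connected curve, either $\nu$ is constant, or it takes each value only at isolated points.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:red} the problem is locally a system $G(z,\nu)=0$, where $z=(q,p)$ in the forced case and $z=(q,\omega,p)$ in the autonomous one. In both cases $z$ and $G$ have the same number $n$ of components. The map $G$ is smooth, and analytic in $z$. Regularity means that $DG$ has rank $n$, so the first statement follows from the implicit function theorem.

At a regular state $\partial_zG$ has rank at least $n-1$. Fix $\nu=\nu_0$ and select $n-1$ components of $G$ with independent $z$-gradients. They vanish on an analytic arc, and the remaining component is an analytic function on this arc. If its zero is isolated, the state is isolated in the level set $\nu=\nu_0$. Otherwise the whole arc consists of states, and $\nu=\nu_0$ on a neighbourhood of the state in its curve. Consequently the non-isolated points of a level set form an open and closed subset of the curve.
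\end{proof}

In particular a plateau cannot begin or end at a regular state. To exclude plateaus on an entire curve, it suffices to find one place where $\nu$ varies.

\section{Partial synchronization}\label{s:ps}

The reduction yields a Hopf theorem, although the spectrum has no gap.

\begin{theorem}\label{t:ps}
(a) Let an autonomous family with $J\ne0$ have a splay state at $p_0$ with $d'(0)\ne0$. Suppose that a simple zero $i\nu_0$ of $d$, with $\nu_0>0$, crosses the imaginary axis with nonzero speed at $p_0$, and that $d(ij\nu_0)\ne0$ for all $j\ge2$. Then a smooth branch of asynchronous states $u=2\varepsilon\cos\psi+O(\varepsilon^2)$ bifurcates from the splay state. These states are regular for small $\varepsilon>0$.

(b) For LIF neurons with $a\ge1.01$ and sufficiently small $g>0$, part (a) applies with $p=\alpha$ at a value $\alpha_c(g)$. Along the branch,
\[
\alpha=\alpha_c+c_1\varepsilon^2+O(\varepsilon^4),\qquad \nu=\nu_0+c_2\varepsilon^2+O(\varepsilon^4),\qquad c_1,c_2>0 .
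\]
Hence a partially synchronous state exists for every $\alpha$ slightly above $\alpha_c$. The rotation number has no plateau on the entire regular curve that continues these states.
\end{theorem}

\begin{proof}
(a) We use $T=\nu/\omega$ as an unknown in place of $\omega$. At a splay state a change $\delta T$ displaces the spikes by $\delta t(y)=y\,\delta T$. The calculation of Lemma~\ref{l:lin} then gives $\delta\cA=b\,d'(0)\,\delta T/T$. The splay state therefore persists, with some period $T(p)$.

Apply Proposition~\ref{p:red} at $u_0=0$. Here $\Theta$ can be taken to be the range of $\Pi$. For $q=0$ and $T=T(p)$ we have $u=0$ and $\theta=0$, for every $\nu$. At these points the Fourier components of the linearization are
\begin{equation}\label{diag}
\delta\theta_0=(b/T)\,d'(0)\,\delta T,\qquad \delta\theta_j=(b/\nu)\,d(ij\nu)\,\delta q_j\quad(j\ne0).
\end{equation}
Following Crandall and Rabinowitz~\cite{cr}, put $q_0=0$, $q_1=\varepsilon$, $q_j=\varepsilon\tilde q_j$ for $2\le j\le M$, and $T=T(p)+\varepsilon\tilde T$. Then $\theta/\varepsilon$ is smooth. At $\varepsilon=0$ it vanishes if and only if
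\[
d'(0)\tilde T=0,\qquad d(i\nu)=0,\qquad d(ij\nu)\tilde q_j=0 .
\]
By hypothesis the Jacobian of this system in $(\tilde T,\nu,p,\tilde q)$ is invertible, and the implicit function theorem gives the branch.

For small $\varepsilon\neq0$ the Jacobian remains invertible, so the linearized problem has a one-dimensional solution space. The condition $\im q_1=0$ fixes time translations just as $\int uu_0'=0$ does. The states are thus regular. A shift of $\psi$ by $\pi$ reverses $\varepsilon$, so $p$ and $\nu$ are even in $\varepsilon$.

(b) The hypotheses of (a) and the signs of $c_1,c_2$ are established in Appendix~\ref{a:lif}. Since $c_2\ne0$, Theorem~\ref{t:main} excludes plateaus.
\end{proof}

\section{Periodic forcing}\label{s:force}

We now take $I=AI_1$, with a fixed waveform $I_1$, and let $\omega$ range over a compact interval $\Omega\subset(0,\infty)$.

\begin{theorem}\label{t:force}
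Assume $J\ne0$, and let the unforced network have a splay state with $d'(0)\ne0$ and $d(i\xi)\ne0$ for all real $\xi\ne0$. Then there is $A_0>0$ such that for all $|A|\le A_0$ and all $\omega\in\Omega$ the network has a locally unique asynchronous state near the splay state. This state depends smoothly on $(\omega,A)$, and $\partial\nu/\partial\omega>0$.
\end{theorem}

\begin{proof}
For $A=0$ the splay state is a solution with $u=0$ and $\nu=\omega T$, for every $\omega$. By Eq.~\eqref{diag}, the system $\theta=0$, $\int u=0$ has an invertible Jacobian in $(q,\nu)$. It therefore has a unique smooth solution near each point $(\omega,0)$. These local solutions agree for small $A$, and finitely many of them cover $\Omega$. At $A=0$ we have $\partial\nu/\partial\omega=T$.
\end{proof}

Each Arnold tongue is thus replaced by a line of zero width. A bound on $A$ is necessary for the positivity of the rate, as an exact solution illustrates. Let $I_1=\cos$ and $\omega T\in2\pi\mathbb N$. The rate
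\[
r=1/T-(A/g)(1+\partial_t/\alpha)^2\cos\omega t
\]
makes $gE+I$ constant and satisfies Eq.~\eqref{self} with $\Phi(t)=t+T$. The network cancels the resonant drive completely. It can do so as long as $r>0$, that is for $|A|<|g|/[T(1+\omega^2/\alpha^2)]$.

\section{Theory (finite $N$)}\label{s:fin}

The event-driven map $\cR$ sends the state of the network at one spike to its state at the next. It acts on $N+2$ variables: $N-1$ potentials, two field variables and the phase of the forcing. Let $\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_{N+1}$ be the Lyapunov exponents of an orbit, per unit time, defined as upper limits.

\begin{theorem}\label{t:fin}
Let the splay state be linearly stable. There are $A_1,c>0$ such that, for $|A|\le A_1$, $\omega\in\Omega$ and all large $N$, the map $\cR$ has an attracting invariant closed curve. Let $\nu_N$ be $\omega$ times the mean interspike interval of a neuron on this curve. Let $\nu,v_0,v_1$ refer to the state of Theorem~\ref{t:force}.

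(a) One has $\nu_N=\nu+O(1/N)$. For every $m$, all level sets of $\omega\mapsto\nu_N$ have diameter at most $C_mN^{-m}$.

(b) Every orbit on the curve has $\Lambda_0=O(N^{-m})$ for every $m$, and $\Lambda_1\le-c/N^2$.

(c) Suppose that $\operatorname{dist}(j\nu,2\pi\mathbb Z)\ge c_*|j|^{-\tau}$ for some $c_*>0$, $\tau\ge1$ and all $j\ne0$. For each $A$ this holds at almost every $\omega$. Then, for $1\le i\le N-i_0$,
\begin{equation}\label{spec}
\Lambda_i=-\frac{\Gamma}{N^2}\left[\frac1{4\cos^2(\pi i/2N)}-\frac1{12}\right]+O\big((N-i)^{-3}\big),
\qquad \Gamma=\Big\langle\frac{J}{v_0v_1}\Big\rangle .
\end{equation}
Here $i_0$ and the constant in the error may depend on $(\omega,A)$, but not on $N$ or $i$.
\end{theorem}

For $A=0$ the leading term of Eq.~\eqref{spec} is the Floquet spectrum derived in Ref.~\cite{opt12}. Forcing preserves its shape and replaces the prefactor by a time average. For weak forcing at these frequencies, this proves the $1/N^2$ scaling observed in Ref.~\cite{opt}.

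The proof occupies the rest of this section. We fix a large integer $m$ and take $N$ large depending on $m$. In bounds of the form $N^C$, the exponent $C$ never depends on $m$.

\subsection{An approximately invariant curve}

We first find $(\tilde u,\tilde\nu)=(u,\nu)+O(1/N)$ with $\cA_N=O(N^{-m})$. Both estimates will hold with all derivatives in $(\psi,\omega,A)$.

Write $U=(u,\nu)$. The equation $D\cA(U)\,\delta U=f$, with $\int\delta u=0$, has a solution $\delta U=\mathcal Vf$ which is linear in $f$ and smooth in $(f,\omega,A)$. Indeed, $\mathcal B^{-1}$ solves it up to a counterterm, which is then removed by inverting the Jacobian used in Theorem~\ref{t:force}. Set $U_1=U$ and $U_{l+1}=U_l-\mathcal V\cA_N(U_l)$. By Eq.~\eqref{riemann}, $\cA_N(U_1)=O(1/N)$. If $\cA_N(U_l)=O(N^{-l})$ and $U_l-U=O(1/N)$, then
\[
\cA_N(U_{l+1})=[D\cA(U)-D\cA_N(U_l)]\,\mathcal V\cA_N(U_l)+O(N^{-2l})=O(N^{-l-1}).
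\]
We take $(\tilde u,\tilde\nu)=U_m$. From now on $\phi$, $K$ and $\cL$ refer to this pair and to $\mu_N$.

As coordinates for $\cR$ we use $\by=(t_n,\dots,t_{n+N-1},\mathbf e_n)$, where $\mathbf e_n=(E,\dot E)$ just after $t_n$, modulo a common shift of the times by $2\pi/\omega$. These data determine the potentials and the field at $t_{n+N-1}$. They are recovered from the latter by integrating backward, since all velocities are positive. The spike trains $t_n=\phi(\psi+\tilde\nu n/N)/\omega$ trace a closed curve $\bar\by(\psi)$.

The next spike is determined by the condition $X(t_{n+N})=1$ for the neuron reset at $t_n$. This is Eq.~\eqref{ode} with a piecewise linear $t(y)$, and the threshold velocity is bounded below. Hence, within a distance $N^{-2}$ of the curve, the derivatives of $\cR$ of any fixed order are bounded by a power of $N$.

Replace the threshold by $1+\theta(\omega t_n)$, where $\theta=\cA_N\circ\phi^{-1}$. This defines a map $\tilde\cR$ with
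\begin{equation}\label{Rt}
\|\tilde\cR-\cR\|_{C^1}\le N^{C-m},\qquad \tilde\cR(\bar\by(\psi))=\bar\by(\psi+\tilde\nu/N).
\end{equation}
Let $\bM(\psi)=D\tilde\cR(\bar\by(\psi))$. Since $\cA_N-\theta\circ\phi=0$, Lemma~\ref{l:lin} shows that the linearized dynamics of $\tilde\cR$ is exactly $\cL w=0$. Here $w$ is a sequence indexed by $x\in\mathbb Z/N$, the displacements are $\delta t=t'w$, and $S$ is the shift $x\mapsto x+1$.

\subsection{The averaged spectrum}

Expand $K=\sum_jK_j(z)e^{ij\psi}$. Then
\begin{equation}\label{symb}
\cL e^{\zeta x}=\Big[d_N(\zeta)-\sum_{j\ne0}e^{ij(\psi+\tilde\nu x)}V_j(\zeta)\Big]e^{\zeta x},\qquad d_N=e^\zeta-1-V_0 ,
\end{equation}
where, by Poisson summation,
\[
V_j(\zeta)=\int K_j(z)(e^{\zeta z}-1)\mu_N(dz)=\sum_{l\in\mathbb Z}\big[\hat K_j(\zeta+2\pi iNl)-\hat K_j(2\pi iNl)\big].
\]
These functions have period $2\pi iN$. Unless stated otherwise we take $|\im\zeta|\le\pi N$.

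Let $\epsilon=|A|+1/N$. The kernel is independent of $\psi$ when $\tilde u=0$ and $A=0$. Lemma~\ref{l:lin}, including $\hat K_j(0)=0$, therefore gives for every $s$
\begin{equation}\label{off}
|V_j(\zeta)|\le C_s\,\epsilon\,|j|^{-s}\min(|\zeta|,|\zeta|^{-2})\qquad(j\ne0,\ |\re\zeta|\le\lambda_0).
\end{equation}
For $j=0$ we sum the leading term of Eq.~\eqref{Khat} over $l$. For $|\re\zeta|\le2\lambda_0$ and $1\le|\im\zeta|\le4N$,
\begin{equation}\label{dN}
d_N(\zeta)=e^\zeta-1-\frac{\bar\kappa_0+\bar\kappa_1e^\zeta}{4N^2\sinh^2(\zeta/2N)}-\frac{\bar\kappa}{12N^2}+O(|\zeta|^{-3}).
\end{equation}
Bars denote averages over $\psi$. Equation~\eqref{kappa} and $d\psi=\nu r\,dt$ give $\bar\kappa=T\Gamma+O(1/N)>0$.

Choose a large constant $k_0$. For $k_0\le k\le N-k_0$, Rouch\'e's theorem gives exactly one zero $\zeta_k$ of $d_N$ in the cell $|\re\zeta|\le2\lambda_0$, $|\im\zeta-2\pi k|\le\pi$. In this cell $|d_N(\zeta)|\ge c|\zeta-\zeta_k|$. We have $\re\zeta_{N-k}=\re\zeta_k$ and, for $k\le N/2$,
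\begin{equation}\label{zk}
\zeta_k=2\pi ik-\bar\kappa\gamma(k)+O(k^{-3}),\qquad
\gamma(k)=\frac1{N^2}\Big[\frac1{4\sin^2(\pi k/N)}-\frac1{12}\Big]\asymp k^{-2}.
\end{equation}

We also have $d_N(0)=0$, and $d_N\to d$ locally uniformly as $\epsilon\to0$. For $\re\zeta\ge0$, $e^{-\zeta}V_0=O(|\zeta|^{-2}+N^{-2})$. Linear stability thus provides $\lambda_1\in(0,\lambda_0)$ with the following properties for small $\epsilon$. Apart from the $\zeta_k$, the only zero of $d_N$ in $\re\zeta\ge-\lambda_1$ is the simple zero at the origin. In the part of the strip $|\re\zeta|\le\lambda_1$ not covered by the cells, $|d_N(\zeta)|\ge c|\zeta|$.

\subsection{Control of the oscillating terms}

For $-\lambda_1\le\lambda<0$, let $\ell^2_\lambda$ be the space of sequences with $e^{-\lambda x}w\in\ell^2$. Let $\cN(\lambda)$ count the zeros of $d_N$ with $\re\zeta>\lambda$, modulo $2\pi iN$. For $0\le\vartheta\le1$, define $\cL_\vartheta$ by multiplying the sum in Eq.~\eqref{symb} by $\vartheta$. We call $\lambda$ \emph{admissible} if, for all $\psi$ and $\vartheta$, the operator $\cL_\vartheta$ is invertible on $\ell^2_\lambda$ with $\|\cL_\vartheta^{-1}\|\le N^C$.

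\begin{lemma}\label{l:adm}
Let $\epsilon$ be small. (i) The value $\lambda=-c/N^2$ is admissible for a small constant $c>0$, and $\cN(\lambda)=1$. (ii) Under the hypothesis of Theorem~\ref{t:fin}(c) there is $k_1$ such that, for $k_1\le k\le N/2$, every interval of length $k^{-3}$ in $[-2\bar\kappa\gamma(k),-\bar\kappa\gamma(k)/2]$ contains an admissible value.
\end{lemma}

\begin{proof}
A Fourier multiplier on $\ell^2_\lambda$ has norm equal to its supremum on the line $\zeta=\lambda+i\xi$. The factors $e^{ij(\psi+\tilde\nu x)}$ are unitary, and translate $\xi$ by $j\tilde\nu$.

(i) By Eq.~\eqref{zk}, $\lambda-\re\zeta_k\ge c'k^{-2}$ for $k\le N/2$. Thus $\cN(\lambda)=1$ and $|d_N|\ge c'\min(|\zeta|,|\zeta|^{-2})$. Equation~\eqref{off} gives $\sum_{j\ne0}\sup|V_j/d_N|\le C\epsilon$, and a Neumann series inverts $\cL_\vartheta$.

(ii) On $(0,N/2]$ the function $\gamma$ decreases and $\gamma''(l)\ge cl^{-4}$. By Eq.~\eqref{zk}, only $O(k^{1/2})$ of the numbers $\re\zeta_l$ lie within $k^{-3}$ of the given interval. We can therefore choose $\lambda$ in it at a distance at least $ck^{-7/2}$ from all of them. For a window $\mathcal I=\{k/C\le|\xi|\le Ck\}$ we then have
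\[
|d_N|\ge c|\zeta|\ \ (|\xi|\le1),\qquad
|d_N|\ge c|\xi|^{-2}\ \ (|\xi|>1,\ \xi\notin\mathcal I),\qquad
|d_N|\ge ck^{-7/2}\ \ (\xi\in\mathcal I).
\]
Put $\varrho(\xi)=|d_N(\lambda+i\xi)|^{1/2}$ for $|\xi|>1$ and $\varrho=1$ otherwise. Multiplying $\cL_\vartheta$ by $\varrho^{-1}$ on the left and by $\varrho/d_N$ on the right gives
\[
1-\vartheta\sum_{j\ne0}e^{ij(\psi+\tilde\nu x)}\tilde V_j,\qquad
\tilde V_j(\xi)=\frac{V_j(\zeta)\,\varrho(\xi)}{d_N(\zeta)\,\varrho(\xi+j\tilde\nu)} .
\]
We distinguish three cases.

If neither $\xi$ nor $\xi+j\tilde\nu$ lies in $\mathcal I$, Eq.~\eqref{off} gives $|\tilde V_j|\le C\epsilon|j|^{-2}$, with $C$ independent of $c_*$ and $\tau$.

If one of them lies in $\mathcal I$ and $|j|\le k^{1/(4\tau)}$, both are of order $k$. Since $\tilde\nu-\nu=O(1/N)$, the Diophantine condition puts at least one of them at a distance $ck^{-1/4}$ or more from $2\pi\mathbb Z$. At that point $|d_N|\ge ck^{-1/4}$. Hence $|\tilde V_j|\le C|j|^{-2}k^{-2+7/4+1/8}=C|j|^{-2}k^{-1/8}$.

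If $|j|>k^{1/(4\tau)}$, we use $|d_N|\ge ck^{-3/2}|\xi|^{-2}$, valid for all $|\xi|>1$. This gives $|\tilde V_j|\le C_sk^{3/2}|j|^{1-s}$ for every $s$.

Altogether $\sum_j\sup|\tilde V_j|\le C\epsilon+o(1)$ as $k\to\infty$. This is below $1/2$ for $k\ge k_1$, and the Neumann series converges again.
\end{proof}

The next lemma, proved in Appendix~\ref{a:form}, converts admissibility into an inequality for one step of the map. That inequality survives the passage from $\tilde\cR$ to $\cR$.

\begin{lemma}\label{l:form}
If $\lambda$ is admissible, there are quadratic forms $Q_\psi$ on $\mathbb R^{N+2}$ with
\begin{equation}\label{Q}
Q_{\psi+\tilde\nu/N}\big(e^{-\lambda/N}\bM(\psi)\by\big)\ge Q_\psi(\by)+\tfrac12|\by|^2 .
\end{equation}
There is a splitting $E^u_\psi\oplus E^s_\psi$ such that $\dim E^u=\cN(\lambda)$, $\bar\by'(\psi)\in E^u_\psi$, and $\bM$ maps $E^s$ into $E^s$. The form $Q$ is positive definite on $E^u$, and $Q\le-|\by|^2$ on $E^s$. The forms, the projections and their $\psi$-derivatives of any fixed order are bounded by $N^C$.
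\end{lemma}

\subsection{Proof of Theorem~\ref{t:fin}}

\emph{The curve.} Take $\lambda=-c/N^2$. Then $E^u$ is the tangent to $\bar\by$. By Eq.~\eqref{Q}, $\bM$ contracts $E^s$ by the factor $e^{-c/N^3}$ in the norm $(-Q)^{1/2}$. Project a basis of the hyperplane $\delta t_n=0$ onto $E^s_\psi$ along the tangent, and normalize it with the inverse square root of its Gram matrix for $-Q$. This gives an orthonormal frame $\mathbf U(\psi)$ with polynomially bounded derivatives.

Use the coordinates $\by=\bar\by(\psi)+\mathbf U(\psi)\eta$ on a tube $|\eta|\le N^{-C_1}$. By Eq.~\eqref{Rt}, $\cR$ takes the form
\begin{equation}\label{tube}
(\psi,\eta)\mapsto\big(\psi+\tilde\nu/N,\ \bM^s(\psi)\eta\big)+O\big(N^C(|\eta|^2+N^{-m})\big),\qquad\|\bM^s\|\le e^{-c/N^3}.
\end{equation}
Its Jacobian differs from $\operatorname{diag}(1,\bM^s)$ by $O(N^C(|\eta|+N^{-m}))$. This is less than $N^{-4}$ if first $C_1$ and then $m$ are large.

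The tube is then mapped into itself. A $1$-Lipschitz graph $\eta(\psi)$ is mapped homeomorphically onto another such graph. Vertical distances from a graph shrink by a factor $e^{-c/N^3}+O(N^{-4})<1$. There is thus a unique invariant graph, it attracts the tube, and on it $|\eta|\le N^{C-m}$. The curve does not depend on $m$ for large $N$: the curves built with larger $m$ are invariant and lie in the same tube.

\emph{Part (a).} On the curve $\cR$ is a circle homeomorphism, and Eq.~\eqref{tube} gives $\nu_N=\tilde\nu+O(N^{C-m})$. The derivative $\partial\tilde\nu/\partial\omega=\partial\nu/\partial\omega+O(1/N)$ is bounded below by a positive constant. Two frequencies with equal $\nu_N$ therefore differ by $O(N^{C-m})$, and $m$ is arbitrary.

\emph{Part (b).} Let $\lambda$ be admissible. Along a true orbit on the curve, the Jacobian is $\bM(\psi_n)+O(N^{C-m})$ and $\psi_{n+1}=\psi_n+\tilde\nu/N+O(N^{C-m})$. Hence Eq.~\eqref{Q}, with $1/4$ in place of $1/2$, holds for the true tangent vectors $\by_n$, rescaled by $e^{-\lambda n/N}$.

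If $Q(\by_0)>0$, then $Q(\by_n)$ grows by a factor at least $1+N^{-C}$ at each step. All nonzero vectors of $E^u$ thus grow exponentially. On the other hand, the vectors that lie in $E^s$ at step $n$ form a subspace of codimension at most $\cN(\lambda)$, and they have $Q\le0$ up to that step. Letting $n\to\infty$ along a subsequence, we obtain a subspace of codimension $\cN(\lambda)$ on which $Q\le0$ forever. On it $\sum|\by_n|^2\le-4Q(\by_0)$. So exactly $\cN(\lambda)$ exponents, measured per $N$ spikes, exceed $\lambda$.

Lemma~\ref{l:adm}(i) now gives $\Lambda_1\le-c/N^2$. On the curve the Jacobian is $\operatorname{diag}(1,\bM^s)+O(N^{C-m})$ and preserves the cone $|\delta\eta|\le|\delta\psi|$. This gives $\Lambda_0=O(N^{C-m})$.

\emph{Part (c).} Let $k=\lceil(N-i)/2\rceil$. By Eq.~\eqref{zk}, the $i$th largest of the numbers $\re\zeta_l$ is $-\bar\kappa\gamma(k)+O(k^{-3})$. Lemma~\ref{l:adm}(ii) provides admissible values within $O(k^{-3})$ on either side of it. By the count just proved, the $i$th exponent per $N$ spikes lies between them. To obtain Eq.~\eqref{spec}, divide by the mean duration $T+O(1/N)$ of $N$ spikes, and use $\bar\kappa=T\Gamma+O(1/N)$ and $\gamma(k)=\gamma((N-i)/2)+O(k^{-3})$. Almost every $\omega$ satisfies the hypothesis, because $\partial\nu/\partial\omega>0$. \qed

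\section{Summary and open problems}\label{s:sum}

For $\alpha$-pulses and $g[F(0)-F(1)]\ne0$, the jump of the velocity field gives the short wavelengths of any asynchronous state a damping or growth term of definite sign. This removes the small divisors. Regular states can be continued through all resonances, and their rotation number has no plateau unless it is constant on a whole curve. We have used this to construct the partially synchronous state of weakly coupled LIF neurons. For a weakly forced stable splay state, we have also obtained the attractor of the finite network and, at almost every frequency, its Lyapunov spectrum.

Several questions remain. We have not proved that the partially synchronous state is stable, nor that its branch stays regular all the way to full synchrony, and we have not treated it for finite $N$. The thresholds $A_0$ and $A_1$ are not explicit, and our results do not exclude locked states elsewhere in phase space. The shape of the Lyapunov spectrum at resonant frequencies is open. Finally, Ref.~\cite{opt} reports no locking also for continuous velocity fields, with a $1/N^4$ spectrum when $F'$ jumps. There the coefficient~\eqref{kappa} vanishes, and a term of higher order would have to take its place.

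\appendix

\section{The bifurcation in the LIF model}\label{a:lif}

Let
\[
T_0=\ln\frac a{a-1},\qquad \omega_0=\frac{2\pi}{T_0},\qquad \chi=\frac1{a-1}-\frac1a,\qquad H(s)=(1+s)(1+s/\alpha)^2,
\]
and $H_j=H(ij\omega_0)$. Let $\alpha_0>0$ solve $\alpha_0^2+2\alpha_0=\omega_0^2$. It is a simple zero of $\im H_1=\omega_0(1+2/\alpha-\omega_0^2/\alpha^2)$.

\emph{The spectrum.} For small $g$ the splay state has $T=T_0+O(g)$, and Eq.~\eqref{d} becomes
\[
d(\zeta)=e^\zeta(1-B/v_1)-(1-B/v_0),\qquad B=\frac{g\zeta}{T^2H(\zeta/T)} .
\]
Thus $d'(0)=1+O(g)$. The zero near $2\pi i$ is $2\pi i+2\pi ig\chi/(T_0^2H_1)+O(g^2)$, smoothly in $\alpha$. It crosses the axis transversally at some $\alpha_c=\alpha_0+O(g)$.

To locate the other zeros, we use
\[
|1-B/v_0|^2-|1-B/v_1|^2=|B|^2\Big(\frac1{v_1}-\frac1{v_0}\Big)\Big(2\re\frac1B-\frac1{v_0}-\frac1{v_1}\Big).
\]
At a zero $\zeta=i\xi\ne0$ this expression vanishes. Since $\re(1/B)=(T/g)[1+2/\alpha-\xi^2/(\alpha T)^2]$, only one value of $\xi^2$ is possible. Hence $d(ij\nu_0)\ne0$ for $j\ge2$, and Theorem~\ref{t:ps}(a) applies.

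The same identity gives the known stability~\cite{av} for fixed $\alpha<\alpha_0$ and small $g>0$. A nonzero root with $\re\zeta\ge0$ would lie within $O(g)$ of $2\pi ik$ for some $k\ne0$. There $\re(1/B)<0$, which forces $|e^\zeta|<1$, a contradiction.

\emph{The weak-coupling equation.} Let $Y=H(\partial_t)^{-1}r$. Integration of Eq.~\eqref{model} gives
\[
\Phi-t=\ln\frac{a+gY(t)}{a-1+gY(\Phi)} .
\]
Write $2\pi/\omega=T_0+g\tau$, $\nu=2\pi+g\sigma$ and $\Phi=t+2\pi/\omega+gf$. Then $f=-\tau-\chi Y+O(g)$, and Eq.~\eqref{self} reads $g^{-1}\int_t^{t+gf}r=\sigma/\nu$. This equation extends smoothly to $g=0$, where it becomes
\begin{equation}\label{weak}
(\tau+\chi Y)\,r=-\sigma/2\pi,\qquad\langle r\rangle=1/T_0 .
\end{equation}
A similar equation was derived for small leak in Ref.~\cite{mp}.

We need this limit only for finitely many Taylor coefficients. Along the branch, the harmonics $|j|\ge3$ of $r$ are $O(\varepsilon^3)$, because $d(ij\nu_0)\ne0$. They affect the harmonics $0,1,2$ of the equation only at order $\varepsilon^4$. The $\varepsilon^2$ coefficients of $\alpha$ and $\sigma$ are therefore those of the truncation to the harmonics $0,1,2$.

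After division of these three equations by $1,\varepsilon,\varepsilon^2$, the truncation is a finite system, smooth at $g=\varepsilon=0$. It is nondegenerate there. The first harmonic determines $(\alpha,\tau)$, since $\partial_\alpha\im H_1\neq0$. The mean then determines $\sigma$. The second harmonic of $r$ is determined because $H_2\ne H_1$. The coefficients are thus continuous at $g=0$, and it suffices to find their signs for Eq.~\eqref{weak}.

\emph{The coefficients.} Write $\tau+\chi Y$ as a constant times $1+\eta$, with $\langle\eta\rangle=0$. Equation~\eqref{weak} becomes, for a constant $\beta$,
\[
H(\partial_t)\eta=\beta\Big[\frac1{1+\eta}-\Big\langle\frac1{1+\eta}\Big\rangle\Big],\qquad
\sigma=-\frac{2\pi\chi}{T_0^2\,\beta\,\langle(1+\eta)^{-1}\rangle^2}.
\]
After a rescaling of $\varepsilon$ and a time shift, $\eta=\varepsilon e^{i\omega_0t}+\varepsilon^2\eta_2e^{2i\omega_0t}+\text{c.c.}+O(\varepsilon^3)$. To leading orders,
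\begin{equation}\label{hb}
(H_2+\beta)\eta_2=\beta,\qquad H_1+\beta=\varepsilon^2\beta\,(2\eta_2-3).
\end{equation}
At $\varepsilon=0$ we have $\alpha=\alpha_0$, whose subscript we now drop, and $\beta=2(\alpha+1)^2/\alpha$. Then $H_2+\beta=-3(\omega_0/\alpha)^2(1+2\alpha+2i\omega_0)$, so that
\[
\eta_2=-\rho\,(1+2\alpha-2i\omega_0),\qquad \rho=\frac{2(\alpha+1)^2}{3(\alpha+2)(8\alpha^2+12\alpha+1)} .
\]
Moreover $\partial_\alpha H_1=2\omega_0(\alpha+1)\alpha^{-2}(\omega_0/\alpha+i)$. The imaginary and real parts of the second equation in~\eqref{hb} give
\[
\delta\alpha=4\rho\,\alpha(\alpha+1)\,\varepsilon^2,\qquad
\delta\beta/\beta=-[3+2\rho(4\alpha+5)]\,\varepsilon^2 .
\]
Hence $c_1>0$. Since $\langle(1+\eta)^{-1}\rangle=1+2\varepsilon^2+\dots$,
\[
\frac{\delta\sigma}\sigma=-\frac{\delta\beta}\beta-4\varepsilon^2
=-\frac{8\alpha^3+32\alpha^2+19\alpha-14}{3(\alpha+2)(8\alpha^2+12\alpha+1)}\,\varepsilon^2 .
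\]
For $a\ge1.01$ we have $T_0\le\ln101<4\pi/\sqrt5$, so $\alpha_0>1/2$ and the cubic is positive. As $\sigma<0$ and $g>0$, we conclude that $c_2>0$.

\section{Proof of Lemma~\ref{l:form}}\label{a:form}

The argument is a quantitative form of the classical descriptions of hyperbolicity by an invertible operator~\cite{mather} and by quadratic forms~\cite{lew}. Put $\bM_n=e^{-\lambda/N}\bM(\psi+n\tilde\nu/N)$, and define $(\cT\by)_n=\by_n-\bM_{n-1}\by_{n-1}$ on $\ell^2(\mathbb Z,\mathbb R^{N+2})$. Call an operator \emph{causal} if it preserves the subspace $\ell^2_+$ of sequences supported in $n\ge0$. Its \emph{defect} is the codimension of the image of $\ell^2_+$ in $\ell^2_+$.

\emph{The inverse of $\cT$.} Split each vector into its latest spike time and the remaining coordinates. The diagonal block of $\cT$ for the remaining coordinates is triangular. It consists of a nilpotent shift of the $N-1$ older spike times, and of the linear field dynamics, which decays faster than $e^{-3\lambda_0n/N}$ before the rescaling. This block has a causal inverse bounded by $N^C$.

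Eliminating these coordinates expresses the variation of the field through the displacements of all past spikes. By Lemma~\ref{l:lin}, the Schur complement is therefore $t'(S^{-1}\cL)(t')^{-1}$ on $\ell^2_\lambda$, up to a shift of the index. The other factors of the block factorization are causal and have causal inverses. Hence $\cT$ is invertible, $\|\cT^{-1}\|\le N^C$, and $\cT$ has the same defect as $S^{-1}\cL$.

\emph{The defect.} The operators $S^{-1}\cL_\vartheta$ are causal and bounded below, so their defect does not depend on $\vartheta$. The transform $w\mapsto\sum w(x)e^{-\zeta x}$ turns $S^{-1}\cL_0$ into multiplication by $e^{-\zeta}d_N(\zeta)$ on the Hardy space of the disc $|e^{-\zeta/N}|<e^{-\lambda/N}$. This function equals $1$ at the centre, because $K(\psi,1)=0$. The defect is its number of zeros in the disc, which is $\cN(\lambda)$.

\emph{The splitting and the form.} For $\by\in\mathbb R^{N+2}$, let $(\by_n)=\cT^{-1}(\by\,\delta_{n0})$ and put
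\[
Q_\psi(\by)=\sum_{n<0}|\by_n|^2-\sum_{n\ge0}|\by_n|^2 .
\]
The map $\by\mapsto\by_0$ is a projection onto the space $E^s$ of vectors with a square-summable forward orbit. Let $E^u$ be its kernel. The signs of $Q$ on these spaces and the invariance of $E^s$ are immediate. The tangent $\bar\by'$ has a bounded backward orbit, which becomes square-summable after the rescaling, since $\lambda<0$. It therefore belongs to $E^u$.

The map $\by\mapsto\by\,\delta_{n0}$ into $\ell^2_+/\cT\ell^2_+$ has kernel $E^s$. It is onto: for $f\in\ell^2_+$, applying $\cT$ to the restriction of $\cT^{-1}f$ to $n\ge0$ gives $f$, except at $n=0$. Thus $\dim E^u$ equals the defect $\cN(\lambda)$.

Replacing $\by_0$ by $\by_0-\by$ in the sequence $(\by_n)$ gives $\cT^{-1}(\bM_0\by\,\delta_{n1})$. Therefore
\[
Q_{\psi+\tilde\nu/N}(\bM_0\by)-Q_\psi(\by)=|\by_0-\by|^2+|\by_0|^2\ge\tfrac12|\by|^2 .
\]
The bounds on the derivatives follow from $\partial_\psi\cT^{-1}=-\cT^{-1}(\partial_\psi\cT)\cT^{-1}$. \qed

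\end{document}
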